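\documentclass{amsart}
\usepackage{amssymb}

\newcommand\ind[1]{\mathbf{1}_{\{#1\}}}
\newcommand\one{\mathbf{1}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\VV{\mathbb{V}}
\newcommand\En{\mathcal{E}}
\newcommand\RR{\mathcal{R}}
\newcommand\eps{\varepsilon}
\newcommand\wt{\widetilde}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title[Balking of intermittent connections]{Balking of intermittent connections started from window zero: a sharp criterion for the mean-field limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Flow control, admission control, mean-field limit, chaoticity, Osgood condition, ring network}

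\begin{document}

\begin{abstract}
The Graham--Robert model of ON-OFF users under TCP-like congestion control has a mean-field limit when the rates at which idle users connect are Lipschitz functions of the node loads. We determine how far this assumption can be weakened, for connections which start from window zero and for independent initial states with finite moments. Chaos propagates in every network whose activation rates have a given concave modulus of continuity $\omega$ if and only if $\int_0^1 ds/\sqrt{s\omega(s)}=\infty$. Necessity follows from a lower bound on the mean-field error, uniform in $\omega$, which matches the upper bound up to constant factors in amplitude and in time. It is proved on a short time interval for rings of three or more nodes, started from a stationary law of the limit equation, in which users balk at the load of their entry node. It covers threshold admission control on an overloaded ring, unless the equilibrium blocking probability is exactly $1/2$. In that case, however many users there are, the node loads at a small time $t$ differ by a random amount of order $t^2$. With $N$ users, smoothing the threshold restores the limit if it is done over a width much larger than $1/\log^2N$, and does not if the width is much smaller.
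\end{abstract}

\maketitle

\section{Introduction}

A data network has two ways of reacting to congestion. Connections in progress can slow down, as they do under the AIMD (Additive Increase, Multiplicative Decrease) algorithm of TCP. New connections can also be discouraged or refused. This second reaction, called balking or admission control, is often abrupt: a connection is accepted if a measured load is below a threshold, and is refused otherwise. See Kelly \emph{et al.}~\cite{KKZ} for admission decisions taken at the edge of a network.

Graham and Robert~\cite{GR11} introduced a Markovian model which contains both reactions, extending their study~\cite{GR09} of permanent connections. An idle user of class $k$ connects at a rate $\lambda_k(u)$ depending on the vector $u$ of node loads, transmits under AIMD for some time, and becomes idle again. They proved propagation of chaos: as the number $N$ of users grows, these become independent and follow a nonlinear stochastic differential equation (SDE). Balking is among the intended uses of their model, but their theorems require Lipschitz functions $\lambda_k$. Three questions arise:
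\begin{enumerate}
\item How much regularity of the $\lambda_k$ does the limit theorem need?
\item Balking is a negative feedback. Can monotonicity replace regularity?
\item If a threshold is smoothed into a steep ramp, how many users are needed before the limit describes the network?
\end{enumerate}

These are answered here for connections which start from window zero. This case is singled out in~\cite{GR11}. It is the natural one, since an initial window of a few packets vanishes in the scaling of Dumas \emph{et al.}~\cite{DGR} on which the model rests. Initial states are taken independent, with moments of all orders.

For Question~1, let the $\lambda_k$ have a concave modulus of continuity $\omega$. Chaos propagates in all such networks if and only if
\begin{equation}\label{osg}
\int_0^1\frac{ds}{\sqrt{s\,\omega(s)}}=\infty\,,
\end{equation}
see Corollaries~\ref{chaos} and~\ref{nochaos}. For instance, a modulus of order $s\log^p(1/s)$ suffices exactly when $p\le2$, and no H\"older modulus of exponent less than $1$ suffices.

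The answer to Question~2 is negative. The networks which show that \eqref{osg} is necessary are rings of $J\ge3$ nodes. A class $k$ user goes through nodes $k$ and $k+1$, has the usual TCP coefficients, and connects at a non-increasing function of the load of node $k$. The users start independently from a stationary law of the limit equation. If \eqref{osg} fails, the loads leave this equilibrium at once, at the macroscopic scale and in a random direction. This includes threshold admission control on an overloaded ring, except when the equilibrium blocking probability equals $1/2$. The zero initial window is responsible: with a fixed positive one, chaos propagates on odd rings for all the continuous balking rules considered here (Proposition~\ref{posw}).

For Question~3, Theorems~\ref{upper} and~\ref{lower} bound the mean-field error from above, and on these rings from below for small times, by rescalings of the solution of $\sigma'=\sqrt{\sigma\omega(\sigma)}$ started at $N^{-1/2}$. The constants do not depend on $\omega$. It follows that the critical width of a ramp on these rings is of order $1/\log^2N$, so that the number of users must be exponential in the square root of the Lipschitz constant.

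Later limit theorems for jump processes, such as those of Andreis \emph{et al.}~\cite{ADF} and Erny~\cite{Erny}, still assume a Lipschitz or locally Lipschitz dependence on the law. For finite-dimensional chains with discontinuous drifts, Gast and Gaujal~\cite{GG} show that limit points solve a differential inclusion. For loss networks, in which an accepted call takes its full bandwidth immediately, Hunt and Kurtz~\cite{HK} describe the fluid limits, and Hunt~\cite{Hunt} obtains pathological ones under specially designed controls. We know of no earlier lower bound of the present kind for the model of~\cite{GR11}.

Several ideas are borrowed. The upper bound uses the coupling method of Sznitman~\cite{Sz}, as in~\cite{GR09,GR11}. That a second-order structure weakens the Osgood condition to \eqref{osg} is known for kinetic equations, see Miot~\cite{Miot} and Crippa \emph{et al.}~\cite{CISS}. That non-gradient forces create angular momentum is classical, see Berry and Shukla~\cite{BS}. Randomness which survives a vanishing noise is studied by Bafico and Baldi~\cite{BB} and Drivas \emph{et al.}~\cite{DMR}. The main new work is the lower bound. It rests on an angular momentum which is monotone for every monotone balking rule on the ring, and on an estimate of its growth which is uniform over all scales and all moduli.

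Section~\ref{secMod} recalls the model. Section~\ref{secMF} proves the upper bound and the limit theorem. Section~\ref{secOsc} analyzes a deterministic ring of oscillators. Section~\ref{secRing} deduces the lower bound and gives examples.

\section{Markovian model for the network, with balking}\label{secMod}

\subsection{Users, node loads, SDE representation}

There are $J$ nodes, $K$ classes, $N_k$ users of class $k$, and $N=N_1+\cdots+N_K$ users in all. The state of a user is $-1$ if it is OFF, and is its window $w\ge0$ if it is ON. Given a load $u(t)\in\R_+^J$, a class $k$ user follows
\begin{equation}\label{sde}
\begin{aligned}
dW(t)={}&\ind{W(t-)=-1}\,\mathcal A\bigl([0,\lambda_k(u(t-))],dt\bigr)\\
&+\ind{W(t-)\ge0}\Bigl[a_k(W(t),u(t))\,dt\\
&\qquad-(1-r_k)W(t-)\,\mathcal N\bigl([0,b_k(W(t-),u(t-))],dt\bigr)\\
&\qquad-(1+W(t-))\,\mathcal D\bigl([0,\mu_k(W(t-),u(t-))],dt\bigr)\Bigr],
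\end{aligned}
\end{equation}
where $\mathcal A$, $\mathcal N$, $\mathcal D$ are independent Poisson processes on $\R_+^2$ with Lebesgue intensity, the coefficients are non-negative, and $r_k\in[0,1]$. Thus the user connects with window $0$ at rate $\lambda_k$. Its window then grows at speed $a_k$ and is multiplied by $r_k$ at rate $b_k$, and the connection ends at rate $\mu_k$. This is the model of~\cite{GR11} with all initial window laws equal to the Dirac mass at $0$.

In the network, the users $W_{n,k}$ solve \eqref{sde} with independent Poisson processes and with the common load
\[
U_j^N(t)=\frac1N\sum_{k=1}^KA_{jk}\sum_{n=1}^{N_k}W_{n,k}(t)^+,\qquad 1\le j\le J,
\]
where $A$ is a non-negative allocation matrix. In the \emph{nonlinear SDE}, a probability vector $(p_k)$ is given, there is one user $W_k$ of each class, and the load is $u_j(t)=\sum_kA_{jk}p_k\E(W_k(t)^+)$.

\subsection{Regularity of the parameters}

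\begin{definition}
A \emph{modulus} is a continuous, concave, non-decreasing function $\omega:\R_+\to\R_+$ with $\omega(1)=1$. It is not required that $\omega(0)=0$.
\end{definition}

The Lipschitz case is $\omega(s)=s$, and $\omega\equiv1$ allows for thresholds.

\medskip\noindent
\textbf{Condition (H$_\omega$).}
{\it
\begin{enumerate}
\item The $a_k$ are bounded and Lipschitz. Each of $b_k$ and $\mu_k$ is either Lipschitz, or the product of $w$ and a Lipschitz function of $u$.
\item The $\lambda_k$ are Borel and, for some $\Lambda<\infty$,
\[
\lambda_k(0)\le\Lambda\,,\qquad|\lambda_k(u)-\lambda_k(u')|\le\Lambda\,\omega(\|u-u'\|)\,.
\]
\item The initial states are independent of each other and of the Poisson processes. Those of class $k$ have a fixed law with moments of all orders.
\end{enumerate}}

\noindent
Part (1) is as in~\cite{GR11}. Windows grow at bounded speed and rates are locally bounded, so that the network process is constructed uniquely from jump to jump.

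\subsection{Notations and conventions}

The maximum norm is $\|\cdot\|$, and $\|f\|_t=\sup_{s\le t}\|f(s)\|$. For a modulus $\omega$ and $s>0$, let
\[
h(s)=\sqrt{s\,\omega(s)}\,,\qquad\tau(s)=\frac{s}{h(s)}=\frac{h(s)}{\omega(s)}\,.
\]
These are the typical speed and period of an oscillation of amplitude $s$ under a restoring force $\omega$. Concavity gives, for $z\ge1$,
\begin{equation}\label{mod}
\min(1,s)\le\omega(s)\le\max(1,s)\,,\qquad\omega(s)\le\omega(zs)\le z\,\omega(s)\,,
\end{equation}
and in particular $\tau$ is non-decreasing. Define $\delta_N$ and $\sigma_N$ by
\[
\delta_N=\frac1{\sqrt N}+\max_k\Bigl|\frac{N_k}N-p_k\Bigr|\,,\qquad\int_{\delta_N}^{\sigma_N(t)}\frac{ds}{h(s)}=t\,.
\]
If $\delta_N\to0$ and \eqref{osg} holds, then $\sigma_N(t)\to0$ for all $t$. If \eqref{osg} fails, then $\sigma_N(t)\ge\sigma_\infty(t)>0$ for $t>0$, where $\sigma_\infty$ is defined with $0$ in place of $\delta_N$.

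The letter $C$ denotes finite positive constants which may change from line to line. \emph{They never depend on $N$ or on $\omega$}, and in Section~\ref{secMF} they depend on the $\lambda_k$ only through $\Lambda$.

\section{Mean-field limit theorem for irregular activation rates}\label{secMF}

Condition (H$_\omega$) is assumed, and a horizon $T$ is fixed. The window of user $(n,k)$ is bounded on $[0,T]$ by
\[
H_{n,k}=1+W_{n,k}(0)^++T\sup a_k\,.
\]
Let $C_0=1+\max_k\E(H_{1,k}^7)$ and $\Omega_N=\{N^{-1}\sum_{n,k}H_{n,k}^7\le C_0\}$. This event depends only on the initial states, and $\P(\Omega_N^c)\le C/N$. On it, $\|U^N\|_T\le R:=C_0\max A_{jk}$.

For a deterministic continuous $u:[0,T]\to[0,R]^J$, let $\wt W_{n,k}$ solve \eqref{sde} with load $u$ and with the same initial state and Poisson processes as $W_{n,k}$. These processes are independent. With $f_\ell(w)=w^\ell\ind{w\ge0}$, set for $0\le\ell\le3$
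\[
m^N_{\ell,k}(t)=\frac1N\sum_{n=1}^{N_k}f_\ell(W_{n,k}(t))\,,\qquad m^u_{\ell,k}(t)=p_k\,\E f_\ell(\wt W_{1,k}(t))\,.
\]
Then $U^N=Am_1^N$, and we put $\Gamma(u)=Am_1^u$. The load of any solution of the nonlinear SDE is Lipschitz and bounded by $R$. Hence these solutions correspond one-to-one to the fixed points of $\Gamma$.

The next proposition is the probabilistic input for both the upper and the lower bound. Its point is that $\omega$ is integrated twice in \eqref{est2}.

\begin{proposition}\label{coup}
For such a function $u$, let $e(t)=\|U^N(t)-u(t)\|$. There is a random variable $\xi_N\ge0$ with $\E(\xi_N^2;\Omega_N)\le C\delta_N^2$ such that, on $\Omega_N$ and for $t\le T$,
\begin{align}
\|m^N(t)-m^u(t)\|&\le\xi_N+C\int_0^t\omega(e(s))\,ds\,,\label{est1}\\
\|U^N(t)-\Gamma(u)(t)\|&\le\xi_N+C\int_0^t\Bigl[e(s)+\int_0^s\omega(e(s'))\,ds'\Bigr]ds\,.\label{est2}
\end{align}
\end{proposition}

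\begin{proof}
We work on $\Omega_N$. For a pair $(W,\wt W)=(W_{n,k},\wt W_{n,k})$ with bound $H$, let
\[
d=\min(1,|W-\wt W|)\,,\qquad d^+=\min(1,|W^+-\wt W^+|)\,.
\]
Their drifts, including the compensators of the jumps, are bounded in three cases.

If both users are OFF, one connects without the other at rate at most $\Lambda\omega(e)$. This increases $d$ by $1$. It does not change $d^+$, because the new window is $0$.

If exactly one is ON, then $d=1$ and $d$ cannot increase. No jump increases $d^+$, which grows at speed at most $\sup a_k\le Cd$.

If both are ON, then $d=d^+$, and only the case $d<1$ matters. The values of $a_k$, $b_k$ and $\mu_k$ for the two users then differ by at most $C(d+He)$. A common jump increases neither $d$ nor $d^+$. Any other jump increases them by at most $1$.

So the drift of $d^+$ is at most $C(d+He)$, and that of $d$ is at most $C(d+He)+\Lambda\omega(e)$. Let $D=N^{-1}\sum H_{n,k}^3d_{n,k}$, and define $D^+$ likewise. Since $e\le R$, \eqref{mod} gives $e\le C\omega(e)$, and therefore
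\[
D(t)\le C\int_0^t(D+\omega(e))\,ds+M(t)\,,\qquad D^+(t)\le C\int_0^t(D+e)\,ds+M^+(t)
\]
for martingales $M$ and $M^+$. A pair jumps at rate at most $CH$, so that their brackets are at most $CN^{-2}\sum H_{n,k}^7\le C/N$. By the Gronwall lemma,
\[
D(t)\le C\int_0^t\omega(e)\,ds+C\|M\|_T\,.
\]

Let $\wt m^N$ be defined as $m^N$, with the $\wt W_{n,k}$. The bounds $|f_\ell(W)-f_\ell(\wt W)|\le3H^3d$ and $|W^+-\wt W^+|\le Hd^+$ give
\[
\|m^N-\wt m^N\|\le3D\,,\qquad\|m_1^N-\wt m_1^N\|\le D^+.
\]
Write $f_\ell(\wt W_{n,k})$ as the sum of its initial value, of the integral of a drift bounded by $CH_{n,k}^4$, and of a martingale. Independence and the Minkowski and Doob inequalities yield $\E\|\wt m^N-m^u\|_T^2\le C\delta_N^2$. It remains to take
\[
\xi_N=C\bigl(\|M\|_T+\|M^+\|_T+\|\wt m^N-m^u\|_T\bigr).\qedhere
\]
\end{proof}

\begin{theorem}\label{upper}
Assume (H$_\omega$), and let $u$ be the load of a solution of the nonlinear SDE on $[0,T]$. Then, on $\Omega_N$,
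\[
\|U^N(t)-u(t)\|\le(1+\xi_N/\delta_N)\,\sigma_N(Ct)\,,\qquad t\le T,
\]
and the factor $1+\xi_N/\delta_N$ has second moment at most $C$ on this event.
\end{theorem}

\begin{proof}
Let $F$ be the right-hand side of \eqref{est2}, so that $e\le F$. Let $Q=1+\xi_N/\delta_N$ and $\sigma(t)=\sigma_N(C_1t)$ with $C_1\ge1$. Then $\sigma'=C_1h(\sigma)$. Since $(h^2)'\ge\omega$, we have $(h(\sigma))'\ge\omega(\sigma)/2$ almost everywhere. As long as $F\le Q\sigma$, \eqref{mod} gives
\[
\int_0^t\omega(e)\,ds\le Q\int_0^t\omega(\sigma)\,ds\le2Qh(\sigma(t))\,,\qquad e\le\min(R,Q\sigma)\le CQh(\sigma)\,.
\]
Hence $F'\le CQh(\sigma)\le Q\sigma'$ if $C_1$ is large enough. Since $F(0)<Q\sigma(0)$, the function $F$ never reaches $Q\sigma$.
\end{proof}

On $\Omega_N$, the process $U^N$ is the sum of a $C$-Lipschitz path and of a martingale with bracket at most $C/N$. Its laws thus have limit points, for uniform convergence on $[0,T]$, which are carried by continuous paths with values in $[0,R]^J$.

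\begin{lemma}\label{supp}
If $\omega(0)=0$ and $\delta_N\to0$, then every path in the support of a limit law of $U^N$ is a fixed point of $\Gamma$.
\end{lemma}

\begin{proof}
Let $u$ be such a path and $\eta>0$. Along the subsequence, $\P(\|U^N-u\|_T<\eta)$ is eventually bounded away from $0$, while $\xi_N\to0$ in probability. Then \eqref{est2} gives $\|u-\Gamma(u)\|_T\le C(\eta+\omega(\eta))$, and we let $\eta\to0$.
\end{proof}

\begin{corollary}\label{chaos}
Assume (H$_\omega$) and \eqref{osg}. Then the nonlinear SDE has a pathwise unique solution. If $N_k/N\to p_k$ for all $k$, then $\|W_{n,k}-\wt W_{n,k}\|_T\to0$ in probability for all $n$, $k$ and $T$, where the $\wt W_{n,k}$ are independent copies of the coordinates of this solution. In particular chaos propagates.
\end{corollary}

\begin{proof}
Condition \eqref{osg} forces $\omega(0)=0$, so that a solution exists on $[0,T]$ by Lemma~\ref{supp}. By Theorem~\ref{upper}, the load of any solution is the limit in probability of $U^N$. This gives uniqueness, and thus a solution on $\R_+$.

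Until the first jump which they do not share, $W_{n,k}$ and $\wt W_{n,k}$ are ON at the same times, and the Gronwall lemma bounds their distance at time $t$ by $C\|e\|_t$. On $\Omega_N$, this first jump therefore has intensity at most $CH_{n,k}\,\omega(\|e\|_t)$. The probability that it occurs before $T$ tends to $0$ by dominated convergence.
\end{proof}

\section{Analysis of a ring of oscillators}\label{secOsc}

\subsection{Heuristic derivation}

Consider a ring in which class $k$ uses nodes $k$ and $k+1$, and balks at the load of node $k$. A new connection adds nothing to the load at first, but it adds to the speed at which the load grows. Near equilibrium, the excess loads $x_j$ should thus satisfy
\begin{equation}\label{osc}
x_j''=-g(x_j)-g(x_{j-1})\,,\qquad j\in\mathbb Z/J\mathbb Z\,,
\end{equation}
where the non-decreasing function $g$ measures the fall in the activation rate. This section studies \eqref{osc} for itself, allowing for small errors. The link with the network is proved in Section~\ref{secRing}.

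\subsection{Energy and angular momentum}

Fix $J\ge3$ and $\kappa>0$ with $\kappa\ne1$. In this section constants depend only on $J$ and $\kappa$. For a modulus $\omega$, let
\begin{equation}\label{defg}
g(y)=\omega(y)\ \text{ if }y>0\,,\qquad g(0)=0\,,\qquad g(y)=-\kappa\,\omega(-y)\ \text{ if }y<0\,.
\end{equation}
The function $\phi(y)=\int_0^yg$ is convex. Its subdifferential is $\partial\phi(y)=\{g(y)\}$ for $y\ne0$, and $\partial\phi(0)=[-\kappa\omega(0),\omega(0)]$. With $\kappa_0=\min(1,\kappa)$,
\begin{equation}\label{phib}
\kappa_0\,h(|y|)^2\le2\phi(y)\le C\,h(|y|)^2.
\end{equation}
Recall that if $y(t)$ is Lipschitz and $\zeta(t)\in\partial\phi(y(t))$, then $\phi(y)'=\zeta y'$ almost everywhere.

Let $(Sx)_j=x_{j-1}$ and $A=I+S$. Let $\VV$ be the range of $A$, which is $\R^J$ for odd $J$. Since $A$ is normal, it is invertible on $\VV$. Set $B=(S-I)A^{-1}$ on $\VV$ and $B=0$ on $\VV^\perp$. On an eigenvector of $S$ with eigenvalue $e^{i\vartheta}\ne-1$, the real matrix $B$ acts as $i\tan(\vartheta/2)$. It is therefore antisymmetric, and vanishes on $\one=(1,\dots,1)$.

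The \emph{imbalance}, the \emph{energy} and the \emph{angular momentum} are
\[
[x]=\max_j|x_j-x_{j-1}|\,,\quad\En(x,v)=\sum_j\bigl(\tfrac12v_j^2+2\phi(x_j)\bigr)\,,\quad L(x,v)=\langle x,Bv\rangle\,.
\]
Note that $|L(x,v)|\le C[x][v]$. Let $\Theta=5/\kappa_0$.

\begin{definition}\label{orbit}
For $0\le\eta\le1$, an \emph{$\eta$-orbit} consists of a modulus $\omega$ and of bounded measurable functions $x,v:[0,\Theta]\to\VV$ and $\zeta:[0,\Theta]\to\R^J$, such that $\En(x(0),v(0))=1$, that $\zeta_j\in\partial\phi(x_j)$ almost everywhere, and that for all $t$
\[
\Bigl\|x(t)-x(0)-\int_0^tv\Bigr\|+\Bigl\|v(t)-v(0)+\int_0^tA\zeta\Bigr\|\le\eta\Bigl(1+\int_0^t\|x\|_s\,ds\Bigr).
\]
The values of $\En$ and $L$ along it are written $\En(t)$ and $L(t)$.
\end{definition}

\begin{lemma}\label{comp}
There is a constant $R_0$ such that $\|x\|_\Theta+\|v\|_\Theta\le R_0$ for all $\eta$-orbits. If $\eta_n\to0$, any sequence of $\eta_n$-orbits has a subsequence along which $x$, $v$, $\En$ and $L$ converge uniformly to those of a $0$-orbit.
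\end{lemma}

\begin{proof}
The initial values are bounded by \eqref{phib}, and $\|\zeta\|\le C(1+\|x\|)$ by \eqref{mod}. The Gronwall lemma gives $R_0$.

Along a subsequence, the moduli converge on $(0,\infty)$ to a function which extends to a modulus, and the functions $\phi$ converge locally uniformly. The paths $(x,v)$ are within $C\eta_n$ of $C$-Lipschitz paths, so we may assume that they converge uniformly, and that the $\zeta$ converge weakly. The inequalities $\phi(y)\ge\phi(x_j)+\zeta_j(y-x_j)$ and the integral equations pass to the limit.
\end{proof}

For a $0$-orbit, $x'=v$ and $v'=-A\zeta$. Since $x\in\VV$, we obtain $L'=\langle x,(I-S)\zeta\rangle=-\sum_j\zeta_{j-1}(x_j-x_{j-1})$. Adding a telescoping sum gives the key identity
\begin{equation}\label{Lp}
L'=\sum_jG_j\,,\qquad G_j:=\phi(x_j)-\phi(x_{j-1})-\zeta_{j-1}(x_j-x_{j-1})\ge0\,.
\end{equation}
The sign comes from the convexity of $\phi$: it is the monotonicity of balking which makes $L$ increase. Moreover,
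\begin{equation}\label{Ep}
\En'=\sum_jv_j(\zeta_j-\zeta_{j-1})\,.
\end{equation}

\subsection{Growth of the angular momentum}

For a $0$-orbit, let $\Delta=L(\Theta)-L(0)$.

\begin{lemma}\label{rigid}
If $\Delta=0$, then all the $x_j$ are equal to one function $y$. Its zeros are simple, and at least two of them lie in $(0,\Theta)$.
\end{lemma}

\begin{proof}
Almost everywhere $G_j=0$, which implies $\zeta_{j-1}\in\partial\phi(x_j)$. Hence $x_j''\in-2\partial\phi(x_j)$, and each $\En_j=\frac12v_j^2+2\phi(x_j)$ is constant. These constants add up to $1$.

Suppose that $\En_j>0$. The zeros of $x_j$ are then simple and finite in number, and $\zeta_{j-1}=\zeta_j=g(x_j)$ almost everywhere. By \eqref{phib} and \eqref{mod}, $|x_j|\le1/\kappa_0$ and $|g(x_j)|\ge\kappa_0^2|x_j|$. Sturm comparison with $y''=-2\kappa_0^2y$ shows that an interval without zeros is shorter than $\Theta/2$. Thus $x_j$ changes sign at least twice in $(0,\Theta)$.

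Suppose in addition that $\En_{j+1}=0$. Then $x_{j+1}\equiv0$, so that almost everywhere
\[
-g(x_j)=\zeta_{j+1}\in[-\kappa\omega(0),\omega(0)]\,.
\]
The times when $x_j>0$ give $\omega(0)>0$ and $\kappa\ge1$. The times when $x_j<0$ give $\kappa\le1$. This contradicts $\kappa\ne1$.

Going around the ring, all the $\En_j$ are positive, and $g(x_1)=\cdots=g(x_J)$ almost everywhere. The $x_j$ thus change sign at the same times, and the differences $x_j-x_{j-1}$ are affine. Having two zeros, these differences vanish.
\end{proof}

The following quantitative form of the lemma is the central estimate of the paper.

\begin{proposition}\label{obs}
For every $0$-orbit, whatever its modulus,
\[
\sup_{t\le\Theta}\bigl([x(t)]+[v(t)]+|\En(t)-1|\bigr)\le C\sqrt\Delta\,.
\]
\end{proposition}

\begin{proof}
If $\Delta=0$, the left-hand side vanishes by Lemma~\ref{rigid} and its proof. Suppose that its ratio to $\gamma:=\sqrt\Delta$ tends to infinity along a sequence of $0$-orbits. It is bounded, so that $\gamma\to0$. By Lemmas~\ref{comp} and~\ref{rigid}, we may assume that all the $x_j$ converge in $C^1$ to a function $y$ as in Lemma~\ref{rigid}.

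Choose small disjoint closed intervals $I_1,\dots,I_p$ which are neighborhoods in $[0,\Theta]$ of the zeros of $y$, with $I_1$ and $I_2$ around interior zeros. There is $\rho\in(0,1/2]$ such that, far enough along the sequence and for all $j$:
\begin{itemize}
\item $|v_j|\ge\rho$ on these intervals, and $|x_j|\ge2\rho$ outside them;
\item both $x_j(I_1)$ and $x_j(I_2)$ contain $[-2\rho,2\rho]$;
\item $\gamma\le\rho$, and $[x]\le\rho$ on $[0,\Theta]$.
\end{itemize}
In the rest of the proof, constants may depend on $\rho$ and on the intervals, but not on the term of the sequence.

Since $\zeta_{j-1}\in\partial\phi(x_{j-1})$, we have $\phi(x_j\pm\gamma)\ge\phi(x_j)-G_j\pm\gamma\zeta_{j-1}$. It follows that
\[
g(x_j-\gamma)-G_j/\gamma\le\zeta_{j-1}\le g(x_j+\gamma)+G_j/\gamma\,,
\]
and hence that
\[
|\zeta_j-\zeta_{j-1}|\le g(x_j+\gamma)-g(x_j-\gamma)+G_j/\gamma\,.
\]
By \eqref{Lp}, the last term has integral at most $\gamma$. Outside the intervals, $g(x_j+\gamma)-g(x_j-\gamma)\le C\gamma$, because $\omega$ is $1/\rho$-Lipschitz on $[\rho,\infty)$. On each interval, the change of variable $z=x_j(t)$ bounds the integral of this difference by
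\[
\frac1\rho\int_{-R_0}^{R_0}\bigl(g(z+\gamma)-g(z-\gamma)\bigr)\,dz\le C\gamma\,.
\]
Therefore
\begin{equation}\label{force}
\int_0^\Theta|\zeta_j-\zeta_{j-1}|\,dt\le C\gamma\quad\text{for all }j.
\end{equation}
By \eqref{Ep}, $|\En-1|\le C\gamma$. Also $z_j=x_j-x_{j-1}$ satisfies $z_j''=\zeta_{j-2}-\zeta_j$, so that $\int_0^\Theta|z_j''|\le C\gamma$.

Let $d=\min_{I_1}|z_j|\le\rho$, and suppose that $d>0$. Then $z_j$ has constant sign on $I_1$. If $\underline x$ denotes the smaller of $x_j$ and $x_{j-1}$, then $|\zeta_j-\zeta_{j-1}|\ge g(\underline x+d)-g(\underline x)$ almost everywhere on $I_1$. Since $\underline x$ crosses $[-2\rho,2\rho]$ at speed at most $R_0$,
\[
\int_{I_1}|\zeta_j-\zeta_{j-1}|\,dt\ge\frac1{R_0}\int_{-2\rho}^{2\rho}\bigl(g(z+d)-g(z)\bigr)\,dz\ge\frac1{R_0}\int_{2\rho}^{2\rho+d}g\ge\frac{2\rho d}{R_0}\,.
\]
By \eqref{force}, $|z_j|\le C\gamma$ at some point of $I_1$, and likewise at some point of $I_2$. These intervals are a fixed distance apart, so that $|z_j'|\le C\gamma$ at some point in between. The bound on $\int|z_j''|$ now gives $|z_j|+|z_j'|\le C\gamma$ on $[0,\Theta]$. The ratio is thus bounded, a contradiction.
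\end{proof}

The next statement says that a region in which the angular momentum is comparable to its largest possible value, given the energy, is entered and never left, and that $L$ grows geometrically there.

\begin{corollary}\label{step}
For every $d_0>0$ there are $q,\theta,\eta\in(0,1)$, depending only on $J$, $\kappa$ and $d_0$, such that every $\eta$-orbit has the following properties.
\begin{enumerate}
\item If $L(0)\ge q$, then $L\ge q/2$ on $[0,\Theta]$ and $L(\Theta)\ge(1+\theta)L(0)$.
\item If $L(0)\ge q$, or if $[x(0)]\ge d_0$ and $\|v(0)\|\le\eta$, then
\[
L(\Theta)\ge q\max(1,\En(\Theta))^{3/2}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{comp}, it is enough to find $q$ and $\theta$ for which the conclusions hold with strict inequalities when $\eta=0$. Since $\Delta$ is bounded, Proposition~\ref{obs} provides $\theta$ and $C_1$ such that, for all $0$-orbits,
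\[
\Delta\ge2\theta L(0)\,,\qquad\max(1,\En(\Theta))^{3/2}\le1+C_1\sqrt\Delta\,,\qquad[x(0)]\le C_1\sqrt\Delta\,.
\]
The first inequality and \eqref{Lp} give (1). If $L(0)\ge q$ and $q<2\theta/C_1^2$, then $\sqrt\Delta>C_1q$, and so $L(\Theta)\ge q+\Delta>q(1+C_1\sqrt\Delta)$. If $[x(0)]\ge d_0$ and $v(0)=0$, then $L(\Theta)=\Delta\ge d_0^2/C_1^2$. As $\En(\Theta)$ is bounded, a small $q$ works in this case too.
\end{proof}

\section{Behavior of a ring network started at equilibrium}\label{secRing}

\subsection{The ring and its fixed point}\label{ring}

Let $K=J\ge3$, $N_k=N/J$, $p_k=1/J$ and $A=I+S$, so that class $k$ uses nodes $k$ and $k+1$, and $\delta_N=N^{-1/2}$. Rings of permanent connections are studied by Graham \emph{et al.}~\cite{GRV}. The coefficients have the usual TCP form
\[
a_k(w,u)=a_k(u)\,,\quad b_k(w,u)=w\beta_k(u)\,,\quad\mu_k(w,u)=w\nu_k(u)\,,\quad r_k=r\,.
\]
The functions $a_k$, $\beta_k$, $\nu_k$ are Lipschitz, and the $a_k$ are bounded. They respect rotations: $a_{k+1}(Su)=a_k(u)$, and likewise for $\beta_k$ and $\nu_k$.

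Fix $u_*>0$ and $\lambda_*>0$. Let $a$, $\beta$, $\nu$ be the values of these functions at $u_*\one$, and assume that $a>0$ and $\nu>0$. Consider one user with these constant coefficients and with activation rate $\lambda_*$. For small $c>0$, its generator $\mathcal L$ satisfies $\mathcal LF\le-F/C$ on $\R_+$, where
\[
F(w)=\bigl(e^{\nu w^2/(4a)}+ce^{-w}\bigr)\ind{w\ge0}\,.
\]
A connection thus has a finite mean duration $Z$, and the stationary law $\pi$ of this regenerative process integrates $F$, so that it has moments of all orders. A connection carries a mean volume $1/\nu$. We assume that
\begin{equation}\label{fp}
u_*=\frac2J\int w^+\,\pi(dw)=\frac2J\,\frac{\lambda_*/\nu}{1+\lambda_*Z}\,,
\end{equation}
which is the fixed-point equation of \cite[Section~5]{GR11} for a linear service rate. For example, if $a_k$, $\beta_k$, $\nu_k$ are constant, then $\lambda_*$ is arbitrary and \eqref{fp} defines $u_*$.

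For a modulus $\omega$, and $g$ given by \eqref{defg} with $\kappa\neq1$, the balking rule is
\begin{equation}\label{balk}
\lambda_k(u)=\lambda_*\bigl(1-g(u_k-u_*)\bigr)^+.
\end{equation}
It is a non-increasing function of the load of the entry node. The initial states are independent with law $\pi$. Then (H$_\omega$) holds with a constant $\Lambda$ which does not depend on $\omega$, and the nonlinear SDE has a stationary solution with load $u_*\one$.

\begin{remark}
What follows is not caused by competing equilibria. Let $a_k$, $\beta_k$, $\nu_k$ be constant. At a fixed point $u=u_*\one+Az$, the excess output $z_k$ of class $k$ satisfies $z_k(u_k-u_*)\le0$. Hence $0\ge\langle z,Az\rangle=\frac12\langle Az,Az\rangle$, and $u=u_*\one$.
\end{remark}

\subsection{The lower bound}

Theorem~\ref{upper} bounds the imbalance $[U^N(t)]$ by a tight multiple of $\sigma_N(Ct)$. The main result is the reverse inequality.

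\begin{theorem}\label{lower}
Consider the ring of Section~\ref{ring}, with $\kappa\ne1$. For every $\eps>0$ there is $C<\infty$ such that, for every modulus $\omega$ and every $N\ge C$,
\[
\P\Bigl(\,[U^N(t)]\ge\frac1C\,\sigma_N\Bigl(\frac tC\Bigr)\ \text{ for all }t\text{ such that }C\tau(N^{-1/2})\le t\le\frac1C\Bigr)\ge1-\eps\,.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: equations for the load.}
Write $m=m^N$ and $m_\ell^*=J^{-1}\int f_\ell\,d\pi$. The drifts of $m_{0,k}$, and of $m_{\ell,k}$ for $\ell=1,2$, are respectively
\begin{gather*}
\lambda_k(U^N)\bigl(1/J-m_{0,k}\bigr)-\nu_k(U^N)\,m_{1,k}\,,\\
\ell\,a_k(U^N)\,m_{\ell-1,k}-\bigl((1-r^\ell)\beta_k(U^N)+\nu_k(U^N)\bigr)m_{\ell+1,k}\,.
\end{gather*}
By stationarity, they vanish when $m=m^*$ and $U^N=u_*\one$. A change of the unit of time multiplies $a$ and $\lambda_*$ by the same factor and leaves $\pi$ unchanged. We may thus assume that $a\lambda_*(1/J-m_0^*)=1$.

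Define the $\VV$-valued processes
\[
X=U^N-u_*\one=A(m_1-m_1^*\one)\,,\qquad V=A\bigl(a\,m_0-((1-r)\beta+\nu)\,m_2\bigr).
\]
Proposition~\ref{coup} with $T=1$ and $u\equiv u_*\one$ gives, on $\Omega_N$,
\begin{equation}\label{dev}
\|X(t)\|+\|V(t)\|\le C\|m(t)-m^*\|\le Ct\,\omega(\|X\|_t)+C\xi_N\,.
\end{equation}
As long as $\|X\|\le1$, the positive part in \eqref{balk} is inactive. Expanding the drifts around $m^*$ then gives
\begin{equation}\label{XV}
\begin{aligned}
dX&=(V+\RR_1)\,dt+dM^X,&\|\RR_1(t)\|&\le C\|X(t)\|\,,\\
dV&=(-Ag(X)+\RR_2)\,dt+dM^V,&\|\RR_2(t)\|&\le Ct\,\omega(\|X\|_t)+C\xi_N\,.
\end{aligned}
\end{equation}
Here $g$ acts on each coordinate, and the martingales $M^X$ and $M^V$ have brackets at most $Ct/N$ on $\Omega_N$.

\emph{Step 2: a good event.}
For $Q\ge1$ and $t_*\in(0,1]$, let $\mathcal G$ be the subset of $\Omega_N$ on which
\[
\xi_N+\|M^V\|_1\le Q\delta_N\,,\qquad[X(0)]\ge\delta_N/Q\,,\qquad\|M^X\|_{t_*}\le t_*^{1/4}\delta_N\,.
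\]
The law of $X(0)$ does not depend on $\omega$. Since $J\ge3$, the variable
\[
\sqrt N\bigl(X_3(0)-X_2(0)\bigr)=\sqrt N\bigl(m_{1,3}(0)-m_{1,1}(0)\bigr)
\]
has a non-degenerate Gaussian limit. By the Markov and Doob inequalities, the first and third conditions fail on $\Omega_N$ with probabilities at most $C/Q^2$ and $C\sqrt{t_*}$. We can thus fix $Q$ so that $\P(\mathcal G)\ge1-\eps$ for all small $t_*$ and large $N$.

The rest of the proof is deterministic and takes place on $\mathcal G$. Constants may depend on $Q$, but not on $t_*$ until it is fixed at the end of Step~3. By \eqref{dev}, $\|X\|_{t_*}\le Ct_*+C\delta_N\le1$ for small $t_*$ and large $N$, so that \eqref{XV} holds on $[0,t_*]$.

\emph{Step 3: induction over scales.}
Define times and amplitudes by $t_0=0$ and
\[
h(s_i)^2=\En(X(t_i),V(t_i))\,,\qquad\tau_i=\tau(s_i)\,,\qquad t_{i+1}=t_i+\Theta\tau_i\,.
\]
We have $\|X(0)\|\ge\delta_N/(2Q)$ and $\|X(0)\|+\|V(0)\|\le C\delta_N$. By \eqref{phib} and \eqref{mod},
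\[
\delta_N/C\le s_0\le C\delta_N\,.
\]
In particular $[X(0)]\ge d_0s_0$ for a constant $d_0>0$. Take $q$, $\theta$, $\eta$ from Corollary~\ref{step}.

The $i$-th \emph{block} is the path
\[
x(t)=\frac{X(t_i+\tau_it)}{s_i}\,,\qquad v(t)=\frac{V(t_i+\tau_it)}{h(s_i)}\,,\qquad0\le t\le\Theta\,,
\]
with the modulus $\omega(s_i\,\cdot)/\omega(s_i)$ and with $\zeta=g(s_ix)/\omega(s_i)$. This rescaling divides $\En$ by $h(s_i)^2$, and divides $L$ by $\psi(s_i)$, where $\psi(s)=s\,h(s)$. We claim that, if $t_*$ is small enough, every block with $t_{i+1}\le t_*$ is an $\eta$-orbit. Note first that if $t_1\le t_*$, then block $0$ has $\|v(0)\|\le C\tau_0\le Ct_*\le\eta$.

Assume that the blocks $0,\dots,i-1$ end before $t_*$ and are $\eta$-orbits, and let $L_l=L(X(t_l),V(t_l))$. If $\En(\Theta)$ is the final energy of block $l$, then
\[
h(s_{l+1})^2=\En(\Theta)\,h(s_l)^2,\qquad s_{l+1}\le\max(1,\En(\Theta))\,s_l\,.
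\]
Corollary~\ref{step}, applied to these blocks in turn, gives
\begin{equation}\label{cone}
q\max\bigl(\psi(s_{l-1}),\psi(s_l)\bigr)\le L_l\le C\psi(s_l)\,,\qquad1\le l\le i\,,
\end{equation}
and $L_{l+1}\ge(1+\theta)L_l$ for $1\le l<i$. The upper bound in \eqref{cone} holds because states of energy $1$ are bounded. In particular $s_i>0$, and $\psi(s_l)\le C(1+\theta)^{l-n}\psi(s_n)$ for $0\le l\le n\le i$. Since $z\le\psi(zs)/\psi(s)\le z^2$ for $z\ge1$, we obtain
\begin{equation}\label{geo}
s_l\le C(1+\theta)^{(l-n)/2}s_n\,,\qquad0\le l\le n\le i\,.
\end{equation}
With Lemma~\ref{comp}, this yields $\|X\|_{t_i}\le Cs_i$ and $\delta_N\le Cs_i$. None of these constants depends on $i$.

Now let $t_{i+1}\le t_*$, so that $\tau_i\le t_*$, and consider block $i$. By \eqref{XV},
\[
\Bigl\|x(t)-x(0)-\int_0^tv\Bigr\|\le C\tau_i\int_0^t\|x\|_s\,ds+\frac{2t_*^{1/4}\delta_N}{s_i}\,.
\]
By \eqref{mod}, $\omega(\|X\|_{t_i+\tau_is})\le(C+\|x\|_s)\,\omega(s_i)$. Also $\xi_N\le Cs_i=C\tau_i^2\omega(s_i)$. Since $\tau_i/h(s_i)=1/\omega(s_i)$, it follows that
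\[
\Bigl\|v(t)-v(0)+\int_0^tA\zeta\Bigr\|\le Ct_*\int_0^t(1+\|x\|_s)\,ds+\frac{2Q\delta_N}{h(s_i)}\,,
\]
and the last term is at most $C\tau_i$. The two errors add up to at most $Ct_*^{1/4}(1+\int_0^t\|x\|_s\,ds)$. We fix $t_*$ so that $Ct_*^{1/4}\le\eta$, and the claim follows by induction.

\emph{Step 4: conclusion.}
Let $t_1\le t\le t_*$, and note that $t_1\le C\tau(\delta_N)$. By \eqref{geo}, the blocks starting before $t_*$ have lengths bounded below, so that $t_i\le t<t_{i+1}$ for some $i\ge1$. The energy is bounded on block $i-1$, hence $s_i\le Cs_{i-1}$ and $t_{i+1}\le Ct$. If $t\le t_*/C$, then block $i$ is therefore an $\eta$-orbit, and it has $L(0)\ge q$ by \eqref{cone}. Along it $q/2\le L\le C[x]$, which means that
\[
[U^N(t)]=[X(t)]\ge s_i/C\,.
\]

It remains to bound $s_i$ from below. Take a constant $C_2\ge1$ with $C_2s_l\ge\delta_N$ for all $l\le i$. By \eqref{geo}, the intervals $[C_2s_l,2C_2s_l]$ lie in $[\delta_N,Cs_i]$, and no point belongs to more than $C$ of them. Since $1/h(s)=\tau(s)/s$ and $\tau$ is non-decreasing,
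\[
t\le\Theta\sum_{l=0}^i\tau(s_l)\le\frac{\Theta}{\log2}\sum_{l=0}^i\int_{C_2s_l}^{2C_2s_l}\frac{ds}{h(s)}\le C\int_{\delta_N}^{Cs_i}\frac{ds}{h(s)}\,.
\]
Thus $Cs_i\ge\sigma_N(t/C)$, and the theorem is proved.
\end{proof}

Together with Corollary~\ref{chaos}, the next result shows that \eqref{osg} is the exact criterion.

\begin{corollary}\label{nochaos}
Let $\omega$ be any modulus for which \eqref{osg} fails. On the ring of Section~\ref{ring}, for every $t\in(0,1/C]$,
\[
\liminf_{N\to\infty}\operatorname{Cov}\bigl(W_{1,1}(t)^+,W_{2,1}(t)^+\bigr)\ge\frac1C\,\sigma_\infty\Bigl(\frac tC\Bigr)^2>0\,.
\]
The states of the users at time $t$ are thus not chaotic along any subsequence. If $\omega(0)=0$, the nonlinear SDE started from $\pi^{\otimes J}$ has moreover a non-stationary solution on $[0,1]$, besides the stationary one.
\end{corollary}

\begin{proof}
We have $\tau(s)\log2\le\int_s^{2s}dz/h(z)\to0$ as $s\to0$. Theorem~\ref{lower} with $\eps=1/2$ thus gives, for large $N$,
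\[
\P\bigl([U^N(t)]\ge\sigma_\infty(t/C)/C\bigr)\ge1/2\,.
\]
By rotation invariance, the $m_{1,k}(t)$ have the same law, so that
\[
\E\bigl([U^N(t)]^2\bigr)\le4J\operatorname{Var}\bigl(m_{1,1}(t)\bigr)=\frac4J\operatorname{Cov}\bigl(W_{1,1}(t)^+,W_{2,1}(t)^+\bigr)+O(1/N)\,.
\]
This proves the inequality. The windows are dominated by the $H_{n,k}$, so that chaoticity would force the covariance to vanish in the limit. Finally, every limit law of $U^N$ charges paths with $[u(t)]>0$, and Lemma~\ref{supp} applies.
\end{proof}

\subsection{Positive initial windows}

The failure disappears if new connections bring load immediately.

\begin{proposition}\label{posw}
Modify the ring of Section~\ref{ring} so that connections start from a fixed window $w_0>0$, and define $\pi$, $Z$ and \eqref{fp} accordingly. If $J$ is odd and $\omega(0)=0$, then for every $T$, $\|U^N-u_*\one\|_T\to0$ in probability and chaos propagates on $[0,T]$.
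\end{proposition}

\begin{proof}
Add $w_0$ to the $H_{n,k}$. The proof of \eqref{est1} is unchanged, since only the bound on $d^+$ used the zero initial window. Let $X=U^N-u_*\one$ and $\zeta_k=\min(1,g(X_k))$. On $\Omega_N$ we have $\omega(\|X\|)\le C\|\zeta\|$. The drift of $m_{1,k}$ gains the term $w_0\lambda_k(U^N)(1/J-m_{0,k})$. Hence, for some $c>0$,
\[
dX=(-cA\zeta+\RR)\,dt+dM^X,\qquad\|\RR(t)\|\le C\int_0^t\|\zeta\|\,ds+C\xi_N\,.
\]
The function $\Phi(x)=\sum_j\int_0^{x_j}\min(1,g)$ is non-negative and $C^1$. Apply it to the absolutely continuous path $X-M^X$. Since $X(0)$ and $\|M^X\|_T$ tend to $0$,
\[
0\le\int_0^t\langle\zeta,-cA\zeta+\RR\rangle\,ds+o(1)\,,
\]
where $o(1)$ tends to $0$ in probability, uniformly in $t\le T$. For odd $J$, $\langle\zeta,A\zeta\rangle=\frac12\langle A\zeta,A\zeta\rangle\ge\|\zeta\|^2/C$. Therefore
\[
\int_0^t\|\zeta\|^2\le C\int_0^t\|\RR\|^2+o(1)\le C\int_0^t\!\!\int_0^s\|\zeta\|^2+o(1)\,.
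\]
The Gronwall lemma and \eqref{est1} give $\|X\|_T\to0$. Chaoticity follows as in Corollary~\ref{chaos}.
\end{proof}

\subsection{Two examples}

We return to the ring of Section~\ref{ring}, with zero initial windows.

\subsubsection*{Threshold admission control}
Let $\omega\equiv1$. An idle user tries to connect at rate $\lambda=(1+\kappa)\lambda_*$. It is accepted if the load of its entry node is below $u_*$, and refused if it is above. (At equality, \eqref{balk} accepts it with probability $\lambda_*/\lambda$.) This covers every overload $\lambda>\lambda_*$ except $\lambda=2\lambda_*$, for which the equilibrium blocking probability $1-\lambda_*/\lambda$ is $1/2$.

Here $\sigma_N(t)=(N^{-1/4}+t/2)^2$. By Theorems~\ref{upper} and~\ref{lower}, for each $\eps>0$ there is $C$ such that, for $N\ge C$ and with probability at least $1-\eps$,
\[
t^2/C\le[U^N(t)]\le Ct^2\qquad\text{for all }t\in[CN^{-1/4},1/C]\,.
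\]
For fixed small $t$ and large $N$, two users of the same class have covariance at least $t^4/C$.

\subsubsection*{Smoothed threshold}
Let $\omega_N(s)=\min(1,s/\rho_N)$ with $0<\rho_N\le1$. The threshold is replaced by a ramp of half-width $\rho_N$, and each of these balking rules satisfies the Lipschitz assumption of~\cite{GR11}.

If $\rho_N\log^2N\to\infty$, then $\sigma_N(t)\le N^{-1/2}e^{t/\sqrt{\rho_N}}=N^{-1/2+o(1)}$. By Theorem~\ref{upper}, $\omega_N(\|U^N-u_*\one\|_T)\to0$ in probability, and chaos propagates as in Corollary~\ref{chaos}.

If $\rho_N\log^2N\to0$, then $\tau(\delta_N)=\max(\rho_N,\delta_N)^{1/2}\to0$, and
\[
\int_{\delta_N}^s\frac{dz}{h(z)}\le\frac12\sqrt{\rho_N}\,\log N+2\sqrt s\,,\qquad\delta_N\le s\le1\,.
\]
Hence $\liminf\sigma_N(t)\ge t^2/4$ for $t\le1$. The constants of Theorem~\ref{lower} do not depend on the modulus, so that chaos fails at every small time, as it does for the sharp threshold. In particular, no ramp of width $N^{-\alpha}$ with $\alpha>0$ restores the mean-field limit.

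\subsection*{Future Work}
The random limit points of the load have not been identified, and the stationary law of the finite ring has not been studied. The value $\kappa=1$ is excluded because Lemma~\ref{rigid} fails there for a sharp threshold; whether Theorem~\ref{lower} still holds is not settled. Finally, \eqref{Lp} relies on users reacting to their entry node only. It would be interesting to know whether chaos can fail when one common threshold is applied at all the nodes of each route.

\end{document}
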